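\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Chirp Signal with Heavy Tailed Error: a Short Proof]{A Short Proof of the Limit Theorems for Multiple Chirp Signal with Heavy Tailed Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nandi and Kundu studied the least squares and approximate least squares estimators of a multiple chirp signal when the errors may have infinite variance. Their main result is that the estimators are strongly consistent and, for symmetric stable errors, have a symmetric stable limit. We give a short, self-contained proof for any number of components. It consists of van der Corput's inequality, a compactness argument and one Taylor expansion. For the least squares estimators we require only that the true parameter be an identifiable interior point, and consistency needs only a finite first moment. We also correct three points of the original statements. The parameters are determined only up to an alias, different components are not asymptotically independent, and the limit theorem for the approximate estimators needs an arithmetic condition, which holds almost everywhere.
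\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

We consider the chirp model with a known number $p\ge1$ of components,
\begin{equation}\label{model}
y(t)=\mu_{\eta^0}(t)+e(t),\qquad t=1,\ldots,n,
\end{equation}
where
\[
\mu_\eta(t)=\sum_{k=1}^p\Bigl(A_k\cos(\theta_{1k}t+\theta_{2k}t^2)+B_k\sin(\theta_{1k}t+\theta_{2k}t^2)\Bigr).
\]
The vector $\eta=(A_k,B_k,\theta_{1k},\theta_{2k})_{k\le p}$ collects the amplitudes, frequencies and frequency rates. We put $c_k=A_k-iB_k$, $\theta_k=(\theta_{1k},\theta_{2k})$ and $\mu^0=\mu_{\eta^0}$. The parameter space is
\[
\Theta=\{\eta:\ |c_k|\le M,\ \theta_k\in[0,\pi]^2,\ k=1,\ldots,p\}.
\]
Throughout, the true value $\eta^0$ is an interior point of $\Theta$ and every $c_k^0$ is non-zero.

Models of this kind describe radar, sonar and audio signals. For errors of finite variance, the least squares estimators (LSEs) were treated by Nandi and Kundu \cite{NK04} and Lahiri et al.\ \cite{LKM}, and the approximate least squares estimators (ALSEs) by Grover et al.\ \cite{GKM}. Heavy tailed errors were considered by Nandi et al.\ \cite{NIK} for sinusoids and by Nandi and Kundu \cite{NK} for model \eqref{model}. Our aim is a simpler proof of the results of \cite{NK}.

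The proof in \cite{NK} uses a growing truncation level, an exponential inequality, a grid of $n^6$ points, the Borel--Cantelli lemma, a consistency criterion of Wu and quoted limits of trigonometric sums. We replace all of these by one Cauchy--Schwarz inequality, \eqref{vdc} below, and a compactness argument, Lemma \ref{ident}. The idea of that lemma is to freeze the slow time $x=t/n$. In the limit, a good fit becomes a continuous path of exact representations of the signal, indexed by $x$, and identifiability forces the path to be constant. This gives consistency together with the rates $o(n^{-1})$ and $o(n^{-2})$, for all $p$ at once. It also supplies two steps that are not carried out in \cite{NK}: the separation of wrong frequencies from the true ones, and the rates needed to control the Hessian at an intermediate point.

The tools are classical. Inequality \eqref{vdc} is van der Corput's \cite{KN}. Lemma \ref{noise} is a special case of the uniform polynomial Wiener--Wintner theorem of Frantzikinakis \cite{Fr}, and Lemma \ref{weyl} is a known inverse form of Weyl's inequality; see Green and Tao \cite[Section 4]{GT}. We include short proofs of all three. Establishing the rates before expanding the criterion follows Walker \cite{Wa} and Hannan \cite{Ha}, and the characteristic function of the score is computed as in \cite{NIK,NK}.

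Since $t+t^2$ is even, the reflection
\[
(A_k,B_k,\theta_{1k},\theta_{2k})\longmapsto(A_k,-B_k,\pi-\theta_{1k},\pi-\theta_{2k})
\]
does not change the signal. Such aliasing is well known \cite{MC}. A \emph{relabelling} is any of the finitely many maps of $\Theta$ composed of these reflections and permutations of the components. Call $\omega\in\RR^2$ \emph{rational} if $\omega\in\pi\QQ^2$, and let
\[
\Omega=\{2\theta_k^0:\ k\le p\}\cup\{\theta_j^0\pm\theta_k^0:\ j\ne k\}.
\]
Each theorem uses some of the following assumptions.

\begin{assum}\label{a1}
The $e(t)$ are i.i.d.\ with $E|e(t)|<\infty$ and $Ee(t)=0$.
\end{assum}

\begin{assum}\label{a2}
The $e(t)$ are i.i.d.\ symmetric $\alpha$-stable $(S\alpha S)$, that is, $E\exp\{ise(t)\}=\exp\{-\sigma^\alpha|s|^\alpha\}$, with $\sigma>0$ and $1<\alpha<2$.
\end{assum}

\begin{assum}\label{a3}
If $\eta\in\Theta$ and $\mu_\eta(t)=\mu^0(t)$ for all $t\in\ZZ$, then $\eta$ is a relabelling of $\eta^0$.
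\end{assum}

\begin{assum}\label{a4}
No point of $\Omega$ is rational.
\end{assum}

\begin{assum}\label{a5}
For every $\omega\in\Omega$, $\ \sum_{t=1}^n\exp\{i(\omega_1t+\omega_2t^2)\}=o(n^{1/\alpha})$.
\end{assum}

Assumption \ref{a2} implies Assumption \ref{a1}, which is weaker than the $(1+\delta)$-th moment condition of \cite{NK}. Assumption \ref{a3} is the only condition we place on $\eta^0$ for the LSEs, and it is unavoidable. When it fails, two essentially different parameters give the same distribution of the data. This happens, for instance, if $\theta_1^0=(\pi/2,\pi/2)$, since the sine term then vanishes identically.

Assumption \ref{a4} implies Assumption \ref{a3} (Lemma \ref{nonres}). For $p=1$ it excludes countably many points, as does Lemma 1 of \cite{NK}. For $p>1$ it also ensures the orthogonality of different components, which \cite{NK} uses without comment. Assumption \ref{a5} concerns only the limit law of the ALSEs. It holds almost everywhere and cannot be omitted (Appendix C).

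Section \ref{sec2} defines the estimators and states their consistency. Section \ref{sec3} gives the limit law, and Section \ref{sec4} its explicit form. Section \ref{sec5} concludes. The remaining proofs are in the appendices.

\section{Estimation of Parameters and Consistency}\label{sec2}

For a sequence $z$ and for $\omega\in\RR^2$, write
\[
\av{z}=\frac1n\sum_{t=1}^nz(t),\qquad \|z\|^2=\av{|z|^2},\qquad
v_\omega(t)=e^{i(\omega_1t+\omega_2t^2)},\qquad m_n(\omega)=\av{v_\omega}.
\]
Thus $\mu_\eta=\sum_k\re(c_kv_{\theta_k})$. Let $D_n=\diag(n,n^2)$, and let $S_n$ be the diagonal matrix made of $p$ copies of $\diag(1,1,n,n^2)$.

The LSE $\wh\eta$ is any measurable minimizer over $\Theta$ of
\[
R(\eta)=\sum_{t=1}^n\bigl(y(t)-\mu_\eta(t)\bigr)^2 .
\]
As $R$ is invariant under relabelling, convergence can only hold up to relabelling. We therefore always take the relabelling of an estimator $\eta$ that minimizes $|S_n(\eta-\eta^0)|$.

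\begin{theorem}\label{thm1}
Under Assumptions \ref{a1} and \ref{a3}, $S_n(\wh\eta-\eta^0)\to0$ a.s. In particular, $\wh\eta$ is strongly consistent.
\end{theorem}

For the ALSEs put
\[
c(\omega)=2\av{y\,\overline{v_\omega}},\qquad
I(\omega)=\frac2n\Bigl|\sum_{t=1}^ny(t)\overline{v_\omega(t)}\Bigr|^2=\frac n2|c(\omega)|^2 .
\]
Let $\wt\theta_k$ be a measurable maximizer of $I$ over a search region $N_k$, and let $\wt c_k=\wt A_k-i\wt B_k=c(\wt\theta_k)$. These make up the ALSE $\wt\eta$. The bound $M$ plays no part in this definition.

For $p=1$ the region is the whole square $[0,\pi]^2$. For $p>1$, \cite{NK} maximizes $I$ locally, in decreasing order of amplitude. We make this precise as follows. Let $q$ be the integer given by Lemma \ref{weyl} for $\epsilon_0=\min_j|c_j^0|/(2\max_j|c_j^0|)$. Then $N_k$ may be any closed subset of $[0,\pi]^2$ that has $\theta_k^0$ in its interior and avoids the points
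\begin{equation}\label{peaks}
\pm\theta_j^0+(\pi/q)\ZZ^2,\qquad j\ne k,\quad |c_j^0|\ge|c_k^0|.
\end{equation}
Only finitely many of these points lie in the square, and under Assumption \ref{a4} none of them is $\theta_k^0$. So every small closed disc around $\theta_k^0$ is allowed, and for a strictly strongest component the whole square is allowed. Some exclusion of this kind is needed, because each component produces secondary peaks of $I$. For example, $|m_n(0,\pi/2)|\to1/\sqrt2$.

\begin{theorem}\label{thm2}
Under Assumptions \ref{a1} and \ref{a4}, $S_n(\wt\eta-\eta^0)\to0$ a.s.
\end{theorem}

Theorems \ref{thm1} and \ref{thm2} are proved in Appendices A and B.

\section{Asymptotic Distribution of LSEs and ALSEs}\label{sec3}

Suppose that Assumptions \ref{a2} and \ref{a3} hold. Let $\phi_k(t)=\theta_{1k}^0t+\theta_{2k}^0t^2$ modulo $2\pi$, and $\phi=(\phi_1,\ldots,\phi_p)$. By Lemma \ref{average}(a) of Appendix A, there are a random vector $\Phi$ on the torus and an independent $U$, uniform on $[0,1]$, such that
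\[
\av{f}\to Ef(U,\Phi)
\]
for every continuous $f(x,\phi)$. Inside an average, $f$ stands for the sequence $f(t/n,\phi(t))$. For real $f$, independence of the errors then gives
\begin{equation}\label{cf}
E\exp\bigl\{in^{1-1/\alpha}\av{ef}\bigr\}=\exp\bigl\{-\sigma^\alpha\av{|f|^\alpha}\bigr\}
\to\exp\bigl\{-\sigma^\alpha E|f(U,\Phi)|^\alpha\bigr\}.
\end{equation}
In particular $\av{ef}=O_P(n^{1/\alpha-1})=o_P(1)$.

Use the local parameter $h=S_n(\eta-\eta^0)$. Then $\mu_\eta(t)=F_h(t/n,\phi(t))$, where
\[
F_h(x,\phi)=\sum_{k=1}^p\re\Bigl[(c_k^0+h_{1k}-ih_{2k})\exp\{i(\phi_k+h_{3k}x+h_{4k}x^2)\}\Bigr]
\]
is smooth and does not depend on $n$. Its gradient in $h$ at $0$ is the column vector $g$ with blocks
\[
g_k(x,\phi_k)=(\cos\phi_k,\ \sin\phi_k,\ xw_k,\ x^2w_k)^T,\qquad w_k=B_k^0\cos\phi_k-A_k^0\sin\phi_k .
\]

The matrix $G=E[gg^T(U,\Phi)]$ is invertible. Indeed, suppose that $u^Tg(U,\Phi)=0$ a.s. This is a polynomial in $U$, so each of its three coefficients vanishes a.s. Each coefficient has the form $\sum_k(a_k\cos\Phi_k+b_k\sin\Phi_k)$, so by Lemma \ref{average} the sequence $\sum_k(a_k\cos\phi_k(t)+b_k\sin\phi_k(t))$ is zero. Adding small multiples of the $(a_k,b_k)$ to the true amplitudes therefore leaves the signal unchanged, and Assumption \ref{a3} forces $a_k=b_k=0$. Since every $c_k^0\ne0$, this gives $u=0$.

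Now consider
\[
L_n(h)=\frac{R(\eta)-R(\eta^0)}{2n}=\tfrac12\av{(F_h-F_0)^2}-\av{e(F_h-F_0)} .
\]
We have $\nabla L_n(0)=-\av{eg}$, and by \eqref{cf},
\[
\nabla^2L_n(0)=\av{gg^T}-\av{e\,\nabla^2F_h|_{h=0}}=G+o_P(1).
\]
On $|h|\le1$ the third derivatives of $L_n$ are at most a constant times $1+\av{|e|}$, which is a.s.\ bounded. By Theorem \ref{thm1}, $\wh h=S_n(\wh\eta-\eta^0)\to0$ a.s., so $\nabla L_n(\wh h)=0$ for large $n$. Taylor's formula gives
\begin{equation}\label{taylor}
(G+o_P(1))\,\wh h=\av{eg}.
\end{equation}
Applying \eqref{cf} to $f=u^TG^{-1}g$, and then Slutsky's theorem, we obtain the following result.

\begin{theorem}\label{thm3}
Under Assumptions \ref{a2} and \ref{a3}, the vector $n^{1-1/\alpha}S_n(\wh\eta-\eta^0)$, whose $k$-th block is
\[
\Bigl(n^{\frac{\alpha-1}\alpha}(\wh A_k-A_k^0),\ n^{\frac{\alpha-1}\alpha}(\wh B_k-B_k^0),\
n^{\frac{2\alpha-1}\alpha}(\wh\theta_{1k}-\theta_{1k}^0),\ n^{\frac{3\alpha-1}\alpha}(\wh\theta_{2k}-\theta_{2k}^0)\Bigr),
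\]
converges in distribution to the $S\alpha S$ vector $Z$ in $\RR^{4p}$ with
\begin{equation}\label{limit}
E\exp\{iu^TZ\}=\exp\bigl\{-\sigma^\alpha E|u^TG^{-1}g(U,\Phi)|^\alpha\bigr\}.
\end{equation}
The exponent is non-zero for every $u\ne0$.
\end{theorem}

The same expansion handles the ALSEs. The details are in Appendix C.

\begin{theorem}\label{thm4}
Under Assumptions \ref{a2}, \ref{a4} and \ref{a5}, $n^{1-1/\alpha}S_n(\wt\eta-\wh\eta)\to0$ in probability. Hence the ALSE also has the limit law \eqref{limit}.
\end{theorem}

\section{Form of the Limit for Single and Multiple Chirp Models}\label{sec4}

Let Assumptions \ref{a2} and \ref{a4} hold. By Lemma \ref{weyl}, $m_n(\omega)\to0$ whenever $\omega$ is not rational. Hence each $\Phi_k$ is uniform on the circle, and $E\exp\{i(\Phi_j\pm\Phi_k)\}=0$ for $j\ne k$. It follows that $G=\frac12\diag(\Gamma_1,\ldots,\Gamma_p)$, where, with $A=A_k^0$, $B=B_k^0$ and $\rho=A^2+B^2$,
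\[
\Gamma_k=\begin{pmatrix}
1&0&B/2&B/3\\
0&1&-A/2&-A/3\\
B/2&-A/2&\rho/3&\rho/4\\
B/3&-A/3&\rho/4&\rho/5
\end{pmatrix}.
\]

\begin{theorem}\label{thm5}
Under Assumptions \ref{a2} and \ref{a4}, the $k$-th block $Z_k$ of $Z$ satisfies
\[
E\exp\{iu^TZ_k\}=\exp\Bigl\{-\frac{2^\alpha\sigma^\alpha}{2\pi}\int_0^1\!\!\int_0^{2\pi}\bigl|u^T\Gamma_k^{-1}g_k(x,\psi)\bigr|^\alpha\,d\psi\,dx\Bigr\},\qquad u\in\RR^4 .
\]
For $j\ne k$, the blocks $Z_j$ and $Z_k$ are not independent.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm5}]
The formula is \eqref{limit} restricted to one block. Let $X$ and $Y$ be the first coordinates of $\Gamma_jZ_j/2$ and $\Gamma_kZ_k/2$, and put $a=\cos\Phi_j$, $b=\cos\Phi_k$. By \eqref{limit},
\[
E\exp\{i(rX+sY)\}=\exp\{-\sigma^\alpha E|ra+sb|^\alpha\}.
\]
Independence would give $E|a\pm b|^\alpha=E|a|^\alpha+E|b|^\alpha$ for both signs. But $ab\ne0$ a.s., and then concavity gives
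\[
\tfrac12\bigl(|a+b|^\alpha+|a-b|^\alpha\bigr)\le(a^2+b^2)^{\alpha/2}<|a|^\alpha+|b|^\alpha .\qedhere
\]
\end{proof}

The formula in Theorem \ref{thm5} is the characteristic function $\exp\{-2^\alpha\sigma^\alpha\tau_{\bf v}\}$, ${\bf v}=\Gamma_k^{-1}u$, of Theorems 3.1 and 4.3 of \cite{NK}. (Some signs of the inverse matrix are misprinted there; compare \cite[equation (11)]{GKM}.) The asymptotic independence asserted in Theorems 4.3 and 4.4 of \cite{NK} is false. The argument there factors an expectation over the components, although the same errors enter all of them. The correct joint law is \eqref{limit}.

\section{Concluding Remarks}\label{sec5}

Theorems \ref{thm1} and \ref{thm3} give the strong consistency and the stable limit of the LSEs, that is, Theorems 2.1, 3.1, 4.1 and 4.3 of \cite{NK} with the corrections described above. They hold at every identifiable interior parameter, and the amplitudes need not be ordered. The proofs are unchanged if $R$ is minimized over a closed subset of $\Theta$ that contains a neighbourhood of $\eta^0$. If that subset contains no other relabelling of $\eta^0$, the estimators converge without relabelling. Theorems \ref{thm2} and \ref{thm4} are the corrected forms of Theorems 2.2, 3.2, 4.2 and 4.4 of \cite{NK}. We have not considered unknown $p$ or dependent errors.

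\section*{Appendix A}

This appendix proves Theorem \ref{thm1}. If $|z(t)|\le1$ for all $t$, and $H\ge2$ and $d\ge1$ are integers, then
\begin{equation}\label{vdc}
|\av z|\le\frac{2Hd}{n}+\Bigl(\frac1H+\max_{0\le r<s<H}\bigl|\av{z(\cdot+sd)\,\overline{z(\cdot+rd)}}\bigr|\Bigr)^{1/2}.
\end{equation}
Indeed, replacing $z$ by $z^*=H^{-1}\sum_{r=0}^{H-1}z(\cdot+rd)$ changes $\av z$ by at most $2Hd/n$. Now use $|\av{z^*}|^2\le\av{|z^*|^2}$ and expand the square.

\begin{lemma}\label{noise}
Under Assumption \ref{a1}, $\sup_{\omega\in\RR^2}|\av{ev_\omega}|\to0$ a.s.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{noise}]
First let the errors be bounded, say by $1$. Apply \eqref{vdc} with $d=1$ to $ev_\omega$. Up to constants of modulus one, the products that appear are $e(t+s)e(t+r)\exp\{2i\omega_2(s-r)t\}$. Apply \eqref{vdc} again to each of them. Up to such constants, the new products are
\[
e(t+s+s')\,e(t+r+s')\,e(t+s+r')\,e(t+r+r'),\qquad r<s,\quad r'<s',
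\]
and $\omega$ has disappeared. The last factor is independent of the other three, so the product has mean zero. The products are i.i.d.\ along each residue class of $t$ modulo $2H$, so their averages tend to $0$ a.s. Hence $\limsup_n\sup_\omega|\av{ev_\omega}|\le(H^{-1}+H^{-1/2})^{1/2}$ a.s., for every $H$.

In general, subtract from $e$ the bounded centred variable $e1_{\{|e|\le T\}}-E[e1_{\{|e|\le T\}}]$. By the strong law, the remainder contributes at most $2E[|e|1_{\{|e|>T\}}]$ to the upper limit. Let $T\to\infty$.
\end{proof}

\begin{lemma}\label{weyl}
For each $0<\epsilon\le1$ there are an integer $q$ and a constant $C$ such that $|m_n(\omega)|\ge\epsilon$ implies $|D_n(\omega-\lambda)|\le C$ for some $\lambda\in(\pi/q)\ZZ^2$. Consequently, if $\omega_n\to\omega$ and $|m_n(\omega_n)|\ge\epsilon$ along a subsequence, then $\omega\in(\pi/q)\ZZ^2$ and $D_n(\omega_n-\omega)$ is bounded along that subsequence.
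\end{lemma}

\begin{proof}[Proof of Lemma \ref{weyl}]
All implied constants depend only on $\epsilon$, and we may assume that $n$ is large. Put $H=\lceil8/\epsilon^2\rceil$, $q=H!$ and $L=\lfloor\epsilon n/(4H)\rfloor$. For each $d\le L$, inequality \eqref{vdc} applied to $v_\omega$ gives an $l$ with $1\le l<H$ and
\[
\frac{\epsilon^2}8\le\Bigl|\frac1n\sum_{t=1}^ne^{2ild\omega_2t}\Bigr|\le\frac1{n|\sin(ld\omega_2)|}.
\]
Write $q\omega_2\equiv\beta\pmod\pi$ with $|\beta|\le\pi/2$. Since $l$ divides $q$, and $|\sin kx|\le k|\sin x|$ for positive integers $k$, we get
\[
|\sin d\beta|=O(1/n)\qquad\text{uniformly for } d=1,\ldots,L .
\]
If $L|\beta|>\pi/2$, then $d=\lfloor\pi/(2|\beta|)\rfloor$ is in this range and has $d|\beta|\in[\pi/4,\pi/2]$, a contradiction. So $L|\beta|\le\frac\pi2|\sin L\beta|$, and therefore $\beta=O(n^{-2})$.

For $t\le n$ we now have
\[
v_\omega(t+2q)=v_\omega(t)\,e^{2iq\omega_1}e^{4i\beta(t+q)}=e^{2iq\omega_1}v_\omega(t)+O(1/n).
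\]
Averaging gives $(e^{2iq\omega_1}-1)\,m_n(\omega)=O(1/n)$, so $q\omega_1$ is within $O(1/n)$ of $\pi\ZZ$. The last assertion of the lemma follows because $(\pi/q)\ZZ^2$ is discrete.
\end{proof}

\begin{lemma}\label{average}
{\rm(a)} Let $\phi(t)$ be a vector of finitely many phases $\omega_1t+\omega_2t^2$, taken modulo $2\pi$. There are a random vector $\Phi$ on the torus and an independent $U$, uniform on $[0,1]$, such that for every continuous $f$,
\[
\frac1n\sum_{t=1}^nf(t/n,\phi(t))\to Ef(U,\Phi).
\]
{\rm(b)} Let $z$ be a fixed finite linear combination of the $v_\omega$, with $\|z\|\to0$. Then the terms of $z$ with $\omega$ in any one coset of $\pi\QQ^2$ add up to zero at every $t\in\ZZ$. In particular $z=0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{average}]
If $\omega$ is rational, $v_\omega$ is periodic and $m_n(\omega)$ converges. Otherwise $m_n(\omega)\to0$ by Lemma \ref{weyl}.

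(a) Every Fourier coefficient of the empirical law of $\phi(1),\ldots,\phi(n)$ is some $m_n(\omega)$, so these laws converge weakly to the law of some $\Phi$. Hence $n^{-1}\sum_{t\le xn}f_0(\phi(t))\to xEf_0(\Phi)$ for continuous $f_0$ and $0\le x\le1$. Now approximate $f$ uniformly by functions that are piecewise constant in the first variable.

(b) The sums over different cosets are asymptotically orthogonal, so each has norm tending to $0$. Each is some $v_\omega$ times a periodic sequence, and therefore vanishes.
\end{proof}

The next lemma is deterministic, and it is the main step.

\begin{lemma}\label{ident}
Let Assumption \ref{a3} hold. If $\eta_n\in\Theta$ and $\|\mu_{\eta_n}-\mu^0\|\to0$, then $S_n(\eta_n-\eta^0)\to0$ after relabelling each $\eta_n$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{ident}]
It is enough to find, in any subsequence, a further subsequence with this property. So we may assume that the components of $\eta_n$ satisfy $c_{k,n}\to c_k$ and $\theta_{k,n}\to\theta_k$, and that for some set $K$ of indices,
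\[
D_n(\theta_{k,n}-\theta_k)\to(a_k,b_k)\quad(k\in K),\qquad
|D_n(\theta_{k,n}-\theta_k)|\to\infty\quad(k\notin K).
\]
If $k\notin K$, Lemma \ref{weyl} gives $m_n(\theta_{k,n}\pm\theta_{j,n})\to0$ for $j\in K$, and $m_n(\theta_{k,n}\pm\theta_j^0)\to0$ for all $j$. Thus the components outside $K$ are asymptotically orthogonal to the rest of $\mu_{\eta_n}-\mu^0$. Deleting them leaves a sequence whose norm still tends to $0$.

For $x\in[0,1]$, let $\eta(x)\in\Theta$ have the frequency pairs $\theta_k$ and the complex amplitudes
\[
c_k(x)=c_ke^{i(a_kx+b_kx^2)}\quad(k\in K),\qquad c_k(x)=0\quad(k\notin K).
\]
The components in $K$ add up to $\mu_{\eta(t/n)}(t)+o(1)$, uniformly in $t\le n$. By Lemma \ref{average}(a),
\[
0=\lim_n\frac1n\sum_{t=1}^n\bigl(\mu_{\eta(t/n)}(t)-\mu^0(t)\bigr)^2=\int_0^1\lim_n\|\mu_{\eta(x)}-\mu^0\|^2\,dx ,
\]
and the integrand is continuous in $x$. So it vanishes for every $x$. By Lemma \ref{average}(b) and Assumption \ref{a3}, every $\eta(x)$ is a relabelling of $\eta^0$.

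No true amplitude is zero, so $K$ contains every index and every $c_k\ne0$. A continuous path in a finite set is constant, so $a_k=b_k=0$. Thus $S_n(\eta_n-\eta(0))\to0$, where $\eta(0)$ is a relabelling of $\eta^0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
From $R(\wh\eta)\le R(\eta^0)$ and Lemma \ref{noise},
\[
\|\mu_{\wh\eta}-\mu^0\|^2\le2\av{e(\mu_{\wh\eta}-\mu^0)}\le4pM\sup_\omega|\av{ev_\omega}|\to0\quad\text{a.s.}
\]
Now apply Lemma \ref{ident}.
\end{proof}

\section*{Appendix B}

This appendix proves Theorem \ref{thm2}. Let $J=\{\pm1,\ldots,\pm p\}$, and set $c_{-k}=\overline{c_k}$ and $\theta_{-k}=-\theta_k$, so that $2\mu_\eta=\sum_{j\in J}c_jv_{\theta_j}$. Assumption \ref{a4} says that the $2p$ points $\theta_j^0$, $j\in J$, lie in different cosets of $\pi\QQ^2$.

\begin{lemma}\label{nonres}
Assumption \ref{a4} implies Assumption \ref{a3}.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{nonres}]
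Let $\mu_\eta=\mu^0$. By Lemma \ref{average}(b), each of those $2p$ cosets contains one of the $2p$ points $\theta_j$, and hence exactly one. After a permutation of the components, $c_k^0v_{\theta_k^0}=c_jv_{\theta_j}$ with $j=\pm k$. Taking $t=0$ gives $c_j=c_k^0$, and taking $t=\pm1$ gives $\theta_k^0-\theta_j\in\pi\ZZ^2$. As $\theta_k^0\in(0,\pi)^2$, this means $\theta_k=\theta_k^0$ if $j=k$, and $\theta_k=(\pi,\pi)-\theta_k^0$ if $j=-k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
By Lemma \ref{noise}, a.s.\ and uniformly in $\omega$,
\begin{equation}\label{cw}
c(\omega)=\sum_{j\in J}c_j^0\,m_n(\theta_j^0-\omega)+o(1).
\end{equation}
Fix $k$. Then $c(\theta_k^0)\to c_k^0$, so maximality gives $\liminf|\wt c_k|\ge|c_k^0|$. Consider any subsequence along which $\wt\theta_k$ converges, say to $\omega\in N_k$. At most one of the points $\theta_j^0-\omega$ is rational. By Lemma \ref{weyl} there is therefore a single $j\in J$ with
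\[
\wt c_k=c_j^0\,m_n(\theta_j^0-\wt\theta_k)+o(1).
\]
Hence $|c_j^0|\ge|c_k^0|$, and eventually $|m_n(\theta_j^0-\wt\theta_k)|\ge\epsilon_0$. Lemma \ref{weyl} gives $\omega\in\theta_j^0+(\pi/q)\ZZ^2$, and since $N_k$ avoids \eqref{peaks}, we have $j=\pm k$. Consequently $|\wt c_k|\to|c_k^0|$ and
\[
\|\wt c_kv_{\wt\theta_k}-c_j^0v_{\theta_j^0}\|^2=|c_k^0|^2-|\wt c_k|^2+o(1)\to0 .
\]
Taking real parts, $\|\re(\wt c_kv_{\wt\theta_k})-\re(c_k^0v_{\theta_k^0})\|\to0$ for either sign of $j$. Since $N_k$ is compact, this and $|\wt c_k|\to|c_k^0|<M$ hold along the whole sequence. Apply Lemmas \ref{nonres} and \ref{ident} to the $k$-th component alone.
\end{proof}

\begin{remark}
Some condition like Assumption \ref{a4} is needed for the ALSEs. If $D_n(\wt\theta_k-\theta_k^0)\to0$, then \eqref{cw} shows that $\wt c_k$ has asymptotic bias $\sum_{j\in J\setminus\{k\}}c_j^0\lim_nm_n(\theta_j^0-\theta_k^0)$. This is in general non-zero when one of the differences is rational.
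\end{remark}

\section*{Appendix C}

This appendix proves Theorem \ref{thm4} and examines Assumption \ref{a5}.

\begin{proof}[Proof of Theorem \ref{thm4}]
The pair $(\wt c_k,\wt\theta_k)$ maximizes $2\av{y\re(cv_\theta)}-|c|^2/2$ over $c\in\mathbb C$ and $\theta\in N_k$, and this function is invariant under reflection. Its sum over the components is a constant minus $2L_n(h)-W_n(h)$, where
\[
W_n(h)=\|\mu_\eta\|^2-\frac12\sum_{k=1}^p|c_k|^2=\frac14\sum_{j,l\in J,\ j\ne-l}c_jc_l\,m_n(\theta_j+\theta_l).
\]
By Theorem \ref{thm2}, $\wt h=S_n(\wt\eta-\eta^0)\to0$ a.s. So $\wt h$ is a stationary point of $L_n-W_n/2$ for large $n$.

The third derivatives of $W_n$ are bounded on $|h|\le1$, uniformly in $n$. Its first and second derivatives at $0$ are fixed linear combinations of the averages $\av{(t/n)^rv_\omega(t)}$ with $0\le r\le4$ and $\pm\omega\in\Omega$. These tend to $0$ by Assumption \ref{a4} and Lemmas \ref{weyl} and \ref{average}(a). The argument for \eqref{taylor} therefore gives
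\begin{equation}\label{taylor2}
(G+o_P(1))\,\wt h=\av{eg}+\tfrac12\nabla W_n(0).
\end{equation}
Under Assumption \ref{a5}, summation by parts shows that the same averages are $o(n^{1/\alpha-1})$. Since $\av{eg}=O_P(n^{1/\alpha-1})$, comparing \eqref{taylor2} with \eqref{taylor} finishes the proof.
\end{proof}

The two arguments about Weyl sums in the following remarks are known; see Chen and Shparlinski \cite{CS}.

\begin{remark}
Assumption \ref{a5} holds for almost every $(\theta_1^0,\ldots,\theta_p^0)$. The Rademacher--Menshov theorem states that $\sum a_tf_t$ converges a.e.\ if the $f_t$ are orthonormal and $\sum|a_t|^2\log^2t<\infty$. The functions $\omega\mapsto v_\omega(t)$ are orthonormal on the torus, so $\sum t^{-1/\alpha}v_\omega(t)$ converges for a.e.\ $\omega$. Kronecker's lemma gives the claim.
\end{remark}

\begin{remark}
Assumption \ref{a5} cannot be omitted, even for $p=1$. In that case $W_n=\frac12\re(c_1^2m_n(2\theta_1))$, and the derivatives in $A_1$ and $B_1$ show that $|\nabla W_n(0)|\ge|c_1^0|\,|m_n(2\theta_1^0)|$. If $n^{1-1/\alpha}\wt h$ is tight, then \eqref{taylor2}, which does not use Assumption \ref{a5}, forces $m_n(2\theta_1^0)=O(n^{1/\alpha-1})$.

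On the other hand, let $\theta=\pi(a,b)/r$ with $r$ an odd prime and $0<a,b<r$. The quadratic Gauss sum gives $|m_n(2\theta)|\to r^{-1/2}$, and such points are dense in $(0,\pi)^2$. So for each $N\ge2$ the open set
\[
\bigcup_{n\ge N}\{\theta\in(0,\pi)^2:\ |m_n(2\theta)|>1/\log n\}
\]
is dense. By Baire's theorem the intersection of these sets contains uncountably many non-rational points. At each of them the normalized ALSE is not tight, while Theorem \ref{thm3} applies to the LSE. Thus Theorem 3.2 of \cite{NK} fails at uncountably many points. So does Lemma 8 of \cite{NK}, on which it rests, and which asserts that these sums are $o(\sqrt n)$ outside a countable set.
\end{remark}

\end{document}
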